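# Answering $n^{2r+o(1)}$ Counting Queries with $r$ Rounds of Untrusted Help is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullman showed that, if one-way functions exist, an efficient differentially private algorithm cannot answer much more than $n^2$ arbitrary counting queries on a database $D\in(\{0,1\}^d)^n$. We ask who has to do the exponential work needed to go further. Suppose that an efficient curator holds $D$ and sends $r$ private messages to an untrusted, computationally unbounded helper, who replies to each one. For every constant $r$ and $\omega(\log n)\le d\le n^2$, we show that the number of queries they can answer is
$$\tilde\Theta\big(n^{2r}/d^{\,r-1}\big).$$
The lower bound is unconditional and applies to every curator that uses the queries as a black box. In particular, each round is worth a factor of about $n^2/d$, and unlimited computation before and after a single message is worth nothing.

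We also prove a lower bound with no black-box restriction. If some function is one-way even given an $\mathsf{SZK}$ oracle, then no efficiently computable private summary determines the answers to $O(n^2)$ counting queries, however long one is willing to spend decoding it.

## 1 Introduction

A database $D\in(\{0,1\}^d)^n$ holds one $d$-bit record for each of $n$ people. A *counting query* asks for the fraction of records that satisfy a given predicate. Adding noise answers about $n^2$ such queries efficiently under differential privacy [DMNS06]. With time exponential in $d$, one can answer exponentially many [BLR08, HR10]. Ullman [Ull13] proved that this gap is inherent if one-way functions exist.

His theorem charges for all computation in the same way. It lets the sanitizer output a *summary*, from which a separate *evaluator* computes answers, but it needs both to be efficient. Yet the two play very different roles. Whoever touches the data must be trusted, and its code must be checked. Whoever sees only private messages may use any solver on any machine, because its mistakes can harm only accuracy.

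Known algorithms exploit this difference. In the projection mechanism [NTZ13], the curator only adds Gaussian noise, and an exponential-time evaluator does the rest. When $n\gg\sqrt d$, this gives small *average* error on any number of queries. To make *every* answer accurate, known algorithms alternate between cheap private measurements and expensive public computation. Multiplicative weights alternates $O(d)$ times [HLM12], and boosting alternates $O(\log k)$ times for $k$ queries [DRV10, GGHRW14].

Is the alternation necessary, or can all the exponential work be left to the evaluator? If it is necessary, how many queries does each round buy? The traitor-tracing argument of [Ull13] does not address these questions, since its encryption offers no protection against an evaluator that can try every key.

### 1.1 Our Results and Techniques

An *$r$-round assisted sanitizer* consists of a curator, who holds $D$, and an unbounded helper, who does not. They alternate messages, with the helper first. After the curator's $r$-th message, the helper announces the answers. Privacy must hold whatever the helper does. The curator is *black-box* if it uses the queries only by evaluating them, on any records it likes.

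In this section we take $\varepsilon=1$, and $\delta=1/n^2$ unless stated otherwise.

**Theorem 1.1.** *For every constant $r$, there is a private $r$-round assisted sanitizer, with a polynomial-time black-box curator, that answers $\tilde\Omega(n^{2r}/d^{r-1})$ arbitrary counting queries to within $\pm.01$.*

Our helper does nontrivial work only between the curator's messages. Thus a single call to an untrusted solver raises the number of queries from $n^2$ to about $n^4/d$. Our main result is that this tradeoff is optimal in both $n$ and $d$.

**Theorem 1.2.** *Let $r$ be constant and $\omega(\log n)\le d\le n^2$. There is $k=\tilde O(n^{2r}/d^{r-1})$ such that no private $r$-round assisted sanitizer with a polynomial-time black-box curator answers $k$ arbitrary counting queries to within $\pm.49$.*

The full statements, Theorems 6.1 and 4.1, allow $r$ to grow. Suppose that $k\ge n^2$, and that $d$ and $n^2/d$ both exceed a suitable power of $\log k$. Then the number of rounds needed by a black-box curator running in time $\mathrm{poly}(n,d,k)$ is
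$$\Theta\!\left(\frac{\log(k/d)}{\log(n^2/d)}\right).$$
In particular, when $n=\sqrt d\cdot\mathrm{polylog}(k)$ and $k\ge d^2$, the $O(\log k)$ rounds of boosting are optimal up to a factor $O(\log\log k)$.

For summaries, we remove the black-box restriction.

**Theorem 1.3.** *Assume that some function is one-way against circuits with an $\mathsf{SZK}$ oracle. Let $n$ be any nonconstant polynomial in $d$, and let $\delta=o(1/n^3)$. There is $k=O(n^2)$ such that no efficient private algorithm, given $D$ and circuits for $k$ counting queries, outputs a summary from which an unbounded evaluator can answer them to within $\pm.49$.*

Under a stronger assumption, and for smaller $\delta$, this extends Ullman's theorem to all evaluators. We do not know how to remove the black-box restriction when the helper also sends messages.

**The Connection with Round Elimination.** Split the queries into about $n^2$ blocks. A fingerprinting argument shows that a private message barely changes when a random block is erased from every record. So after one round, the helper may know all about the answers outside one hidden block, but it knows nothing about those inside.

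The helper can now tell the curator which block that is. However, we arrange for the block to have far more possible contents than the helper can describe. The parties therefore face the original problem, with one round fewer and a factor $n^2$ fewer queries. To get the dependence on $d$, we pack nearly $d$ such instances into each record and make them share one privacy budget.

**Our Approach.** Standard round elimination fixes the first message and conditions on it, which does not preserve differential privacy. We instead keep one protocol throughout, and compare its transcripts on gradually changing data. A truncation discards the transcripts on which the curator has already revealed too much. This makes the errors add up over the rounds instead of multiplying.

The algorithm has the curator sample queries on which the helper is currently wrong. The helper sees no sample of the queries on which it is right, so it must avoid spoiling them. It does so by choosing a small database that contradicts its current answers only where it has to, with few exceptions.

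### 1.2 Related Work

The closest work is [Ull13], which builds on the connection to traitor tracing in [DNRRV09]. Later hardness results treat adaptive queries [HU14, SU15] and fixed query families [KMUZ16]. Unconditional fingerprinting bounds [BUV14, LT24] apply to unbounded sanitizers, so they cannot rule out constant error when $n\gg\sqrt d\,\mathrm{polylog}(k)$. Privacy in the presence of an untrusted solver is studied in [GGHRW14, NRW19]. Lower bounds on rounds are known for local privacy [JMR20] and for boosting [KL24]. We know of none for an efficient central curator with an arbitrary helper.

We borrow several ideas.

- Lemma 2.1 is a form of the fingerprinting, or information contraction, inequality [DSSUV15, ACT20]. We use it with Tardos's arcsine distribution [Tar08].
- Lemma 3.2 is the averaging step of round elimination [MNSW98, SV08].
- Claim 4.3 adapts the method of finding likely oracle queries by sampling [IR89].
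- Drawing the database from a much larger table of keys comes from [HU14].
- Drucker [Dru15] used $\mathsf{SZK}$ to reason about efficient, stable encodings with unbounded decoders.
- Our algorithm combines the small databases of [BLR08] with the sampling of violated constraints in [Cla95].

## 2 Preliminaries

**Differentially Private Algorithms.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all events $S$ and all $D,D'$ that differ in one row. Equivalently, the two output laws satisfy $\sum_z(\mu(z)-e^\varepsilon\mu'(z))_+\le\delta$. In our lower bounds, outputs are finite strings, $\varepsilon$ is a constant, and $O(\cdot)$ may depend on $\varepsilon$.

**Counting Queries.** We write $k$ counting queries as one map $q:\{0,1\}^d\to\{0,1\}^k$. Their answers on $D=(x_1,\dots,x_n)$ form the vector $q(D)=\frac1n\sum_i q(x_i)$.

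**A Fingerprinting Inequality.** A private algorithm cannot be sensitive to many orthogonal changes in the distribution of its rows. Write $\chi(\mu',\mu)$ for the $L_2(\mu)$ norm of $\mu'/\mu-1$.

**Lemma 2.1.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-private on $n$ rows from a finite set. Let $\nu$ and $\nu_b=(1+\psi_b)\nu$, for $b\in[m]$, be distributions on that set. Suppose that the matrix $(\mathbb E_\nu\psi_b\psi_{b'})_{b,b'}$ has operator norm at most $w^2\le1/n$. Let $\mu$ and $\mu_b$ be the output laws on independent rows from $\nu$ and $\nu_b$. Then*
$$\frac1m\sum_b\|\mu_b-\mu\|_1\le nw\Big(\frac{e^{\varepsilon/2}}{\sqrt m}+\delta+w\Big),\qquad \frac1m\sum_b\chi(\mu_b,\mu)\le nw\Big(\frac{e^{\varepsilon/2}}{\sqrt m}+\sqrt\delta+w\Big).$$

*Proof.* Draw the rows from $\nu$ and let $z$ be the output. Then
$$\mu_b(z)/\mu(z)=\mathbb E\Big[\prod_i(1+\psi_b(x_i))\,\Big|\,z\Big].$$
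The product is $1+\sum_i\psi_b(x_i)$ plus a remainder with second moment at most $(1+w^2)^n-1-nw^2\le n^2w^4$. The remainder accounts for the term $nw^2$ in both bounds.

Fix $i$ and let $f(x,z)=\Pr[z\mid x_i=x]/\mu(z)$, so that $\mathbb E[\psi_b(x_i)\mid z]=\mathbb E_{x\sim\nu}f\psi_b$. Put $f_1=\min(f,e^\varepsilon)$ and $f_2=f-f_1$. We have $\mathbb E_xf=1$ for each $z$. Privacy gives $\mathbb E_{z\sim\mu}f_2\le\delta$ for each $x$.

For each $z$,
$$\sum_b(\mathbb E_xf_1\psi_b)^2\le w^2\,\mathbb E_xf_1^2\le w^2e^\varepsilon .$$
So the $L_2(\mu)$ norm of $\mathbb E_xf_1\psi_b$ is at most $we^{\varepsilon/2}/\sqrt m$ on average over $b$.

The $L_1(\mu)$ norm of $\mathbb E_xf_2\psi_b$ is at most $\delta w$. Its $L_2(\mu)$ norm is at most $\sqrt\delta\,w$, because $(\mathbb E_xf_2\psi_b)^2\le\mathbb E_xf_2\psi_b^2$ by Cauchy–Schwarz. Summing over $i$ gives both bounds. ∎

We apply the lemma to biased bits. For an integer $L\ge2$ and a *level* $u\in\{0,\dots,L\}$, let $\theta(u)=\sin^2(u\omega)$, where $\omega=\pi/(2L)$. Then $\theta(0)=0$, $\theta(L)=1$ and $\theta(L-1)\ge1-3/L^2$.

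For $1\le u\le L-1$, let $1+\psi$ be the density of $\mathrm{Ber}(\theta(u-1))$ with respect to $\mathrm{Ber}(\theta(u))$. Since $\sin(2u\omega)$ and $\cos(u\omega)$ are both at least $\sin\omega$,
$$\|\psi\|_2=\frac{2\sin\omega\,\sin((2u-1)\omega)}{\sin(2u\omega)}\le\frac7L,\qquad 0\le1+\psi\le\frac{\cos^2((u-1)\omega)}{\cos^2(u\omega)}\le4. \tag{1}$$

## 3 Assisted Sanitizers

### 3.1 The Definition

**Definition 3.1 (Assisted Sanitizer).** An *$r$-round assisted sanitizer* consists of a curator $\mathcal C$, with inputs $D$ and $q$, and a helper $\mathcal H$, with input $q$. In round $t=1,\dots,r$, the helper sends $h_t$ and the curator replies with $z_t$. The helper then outputs $k$ answers. The sanitizer is:

- *$(\varepsilon,\delta)$-private* if, for every $q$ and every helper $\mathcal H^*$, the view of $\mathcal H^*$ is an $(\varepsilon,\delta)$-private function of $D$;
- *$(\alpha,\beta)$-accurate* if, for all $q$ and $D$, with probability at least $1-\beta$ every answer has error at most $\alpha$;
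- *weakly accurate* if, for all $q$ and $D$, each single answer has error below $1/2$ with probability at least $2/3$;
- *$T$-black-box* if each $h_t$ has $T$ bits, and $\mathcal C$ accesses $q$ only by evaluating it at no more than $T$ points.

**Remarks About the Definition.** A black-box curator that runs in time $T$ is $T$-black-box, after padding. Our definition is more generous, since it bounds neither the curator's computation nor the length of its messages. The evaluation points may be adaptive and may depend on $D$, and the helper does not see them. Privacy is statistical, as in [Ull13], so the curator cannot simply encrypt its data and delegate the computation.

### 3.2 Strategies

Let $\tau$ be a transcript or a prefix of one. We describe a helper by its *strategy* $a(\tau)$: the probability that it sends its messages in $\tau$ when fed the curator's messages in $\tau$. A curator's strategy $c(\tau)$ is defined symmetrically. Then $\tau$ occurs with probability $a(\tau)c(\tau)$, and an average of strategies is a strategy.

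The next lemma says that a helper holding many objects cannot say much about a random one.

**Lemma 3.2 (Decoupling).** *Let $Y=(Y_1,\dots,Y_B)$ be i.i.d., and let $I\in[B]$ be uniform and independent of $Y$. Let $a$ be a helper strategy that depends on $Y$ and sends $K$ bits in total, and let $\bar a=\mathbb E\,a$. Let $g$ be a fixed curator strategy. If $0\le F(\tau,y)\le g(\tau)$ for all $\tau,y$, then*
$$\Big|\,\mathbb E\sum_\tau\big(a(\tau)-\bar a(\tau)\big)F(\tau,Y_I)\Big|\le\sqrt{K/B}.$$

*Proof.* Run $a$ against $g$. Given the curator's coins, $\tau$ is determined by the helper's $K$ bits. So its mutual information with $Y$ is at most $K$. By independence, its mutual information with $Y_I$ is at most $K/B$.

By Pinsker's inequality, $(\tau,Y_I)$ is within statistical distance $\sqrt{K/B}$ of the product of its marginals. The marginal law of $\tau$ is $\bar ag$. Now compare the expectations of $F/g\in[0,1]$ under the two laws. ∎

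## 4 Attacking Black-Box Curators

**Theorem 4.1.** *For every $\varepsilon$ there is $C$ such that the following holds. Let $T\ge\max\{2,n,d,k,r\}$, and let $s$ be an integer with $1\le s\le d/(Cr\log T)$. If*
$$k\ge s\left\lceil\frac{Cr^4n^2}{s}\right\rceil^{r}\qquad\text{and}\qquad\delta\le\frac1{Cr^2n},$$
*then no $T$-black-box $r$-round assisted sanitizer is both $(\varepsilon,\delta)$-private and weakly accurate.*

Theorem 1.2 follows by taking $s$ as large as possible.

Suppose that $(\mathcal C,\mathcal H)$ is such a sanitizer. We first describe a random instance. We then turn $(\mathcal C,\mathcal H)$ into a communication protocol in which the curator has only samples, and no access to $q$. Finally we eliminate the rounds of that protocol.

### 4.1 The Hard Instance

Take $C$ to be a large integer. Constants hidden by $O(\cdot)$ do not depend on $C$. Set
$$m=\lceil Cr^4n^2/s\rceil,\qquad L=Cr^2n,\qquad\lambda=\frac1{100r},\qquad\xi=\frac1{Cr^2L},\qquad d_0=\lfloor d/s\rfloor .$$
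Let $B=(T/\xi)^{O(1)}$ be a sufficiently large perfect square, and put $N=2snB^{r+2}$. Then $\log(NT/\xi)=O(r\log(CT))$. So by the choice of $C$, we may assume that $2^{d_0}$ exceeds any fixed power of $NT/\xi$.

**Profiles.** A *node* is a sequence in $[m]^t$ with $1\le t\le r$. A *profile* $P$ gives each node $v$ a level $u(v)$, and also gives each node $j\in[m]^r$ a bit $\sigma(j)$.

To draw a *word* $W\in\{0,1\}^{[m]^r}$ from $P$, activate each node $v$ independently with probability $\theta(u(v))$. Set $W_j=\sigma(j)$ if all $r$ prefixes of $j$ are active, and $W_j=0$ otherwise.

Under the *prior*, all parameters of a profile are independent. The bits are uniform. Each level is $L$ with probability $1-\lambda$, and is otherwise uniform in $\{1,\dots,L\}$.

**The Candidate Tree.** Label a complete $B$-ary tree of depth $r+1$ from the top down, with independent randomness at each vertex.

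- A vertex at depth $t\in[r]$ inherits $j_1,\dots,j_{t-1}$ and a partial profile. It picks $j_t\in[m]$ uniformly. It then draws from the prior all undetermined parameters, except those of $j_{\le t}=(j_1,\dots,j_t)$ and its extensions.
- A leaf draws the two remaining parameters $u(j)$ and $\sigma(j)$, where $j=j_{\le r}$.

Each leaf thus has a profile $P$, distributed as the prior, and an independent uniform *target* $j$. Let $P^{(t)}$ be $P$ with the level of $j_{\le t}$ set to $0$. The law of a word from $P^{(t)}$ depends only on the labels at depths at most $t$.

**The Queries.** An *entry* is a uniform *name* in $\{0,1\}^{d_0}$ paired with a word. For each leaf and each $i\in[n]$, create a *pool* of $B$ independent entries, with words drawn from that leaf's profile. A set of entries defines a function that maps each name to the bitwise OR of the words with that name, or to zero if there are none.

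Make $s$ independent copies of the tree and its pools, called *parts*, and let $Y$ denote all of them. A record consists of $s$ names, padded to $d$ bits. The map $q$ looks up the $p$-th name in part $p$ and concatenates the $s$ results, padding with zeros to $k$ bits. So the curator makes at most $sT$ lookups. Every experiment below has at most $N$ entries, so names collide with probability at most $\xi$.

**The Database.** Choose a uniform leaf in each part, and let $\mathbf P$ be the tuple of their profiles. For $i\in[n]$ and $I\in[B]$, the $I$-th *candidate for row $i$* consists of the $I$-th entry of the $i$-th pool at each of these $s$ leaves. Choose a uniform candidate for each row, and let its names be the record.

Finally, choose a uniform part, and let $j$ be the target of its chosen leaf. The run *succeeds* if the answer to query $j$ of that part rounds to $\sigma(j)$.

With probability at least $1-r\lambda=.99$, all prefixes of $j$ have level $L$. The true answer is then $\sigma(j)$, unless names collide. Hence
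$$\Pr[\text{success}]\ge.66-\xi. \tag{2}$$
We regard the rounded answers as a last message of the helper. The helper then sends at most $(r+1)T\le T^3$ bits.

### 4.2 Reduction to a Communication Problem

A *fresh row* consists of $s$ new entries, drawn from $\mathbf P$, that belong to no pool. When the curator has fresh rows, we add their entries to its oracle. The helper still receives the map defined by the pools alone. Privacy continues to apply, since it holds against every helper.

**Claim 4.2.** *Making all rows fresh lowers the probability of success by at most $n\delta+O(n\xi)$.*

*Proof.* We change one row at a time. Let $y_1,\dots,y_B$ be the candidates for row $i$. Choose the index $I$ by picking a uniform set $R\subseteq[B]$ of size $\sqrt B$, and then a uniform $I\in R$. Let $Z$ consist of $R$ and all of the instance except $I$ and $(y_v)_{v\in R}$.

Consider three runs, in which row $i$ is $y_I$, a fresh row, or the fixed record $0^d$. In each run, delete from the curator's oracle the candidates in $R$ that it does not hold. Before the deletion, the indices of these candidates are a uniform subset of those not held, independent of the run. So the deletion affects the run with probability at most $sT/\sqrt B+\xi=O(\xi)$.

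Given $Z$, the curator's strategy after the deletion depends only on row $i$. Call it $c(\tau;y)$ when that row is $y$, and $g(\tau)$ when it is $0^d$. Let $a$ be the helper's strategy, and let $\bar a=\mathbb E[a\mid Z]$.

Before the deletion, the first and third runs have the same oracle, the same helper, and adjacent databases. So privacy gives
$$\mathbb E\sum_\tau a(\tau)\big(c(\tau;y_I)-e^\varepsilon g(\tau)\big)_+\le\delta+O(\xi).$$
Let $F(\tau,y)=\min\{c(\tau;y),e^\varepsilon g(\tau)\}$ if $\tau$ is successful, and $F(\tau,y)=0$ otherwise. The first run succeeds with probability at most $\mathbb E\sum_\tau a(\tau)F(\tau,y_I)+\delta+O(\xi)$.

Apply Lemma 3.2, conditioned on $Z$, to $e^{-\varepsilon}F$ and the candidates in $R$. It lets us replace $a$ by $\bar a$ at a cost of $O(\xi)$. Finally, $\mathbb E\sum_\tau\bar a(\tau)F(\tau,y_I)$ is at most the success probability of the second run after the deletion. ∎

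From now on all rows are fresh. We will also draw them from slightly altered profiles. For $t\in[r]$, $p\in[s]$ and $b\in[m]$, let $\mathbf P^{t,p,b}$ be $\mathbf P$ with one level lowered by one: that of node $(j_1,\dots,j_{t-1},b)$ in part $p$, where $j$ is the target in that part.

Let $\mathbf Q$ equal $\mathbf P$ with probability $1/2$, and otherwise equal $\mathbf P^{t,p,b}$ for uniform $(t,p,b)$.

**Claim 4.3.** *There are a helper $\mathcal H^+$ and a curator $\mathcal C^+$ with these properties.*

1. *$\mathcal H^+$ knows $Y$, runs $\mathcal H$, and appends lists to its messages. It sends $(T/\xi)^{O(1)}$ bits, a bound that does not depend on $B$.*
2. *$\mathcal C^+$ sees only its fresh rows and the messages.*
3. *When the rows come from $\mathbf Q$, the runs of $\mathcal H^+$ with $\mathcal C^+$ and with $\mathcal C$ can be coupled to agree except with probability $\xi/r$. Here $\mathcal C$ ignores the lists.*

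*Proof.* Assume that $\mathcal C$ makes exactly $sT$ lookups per round, and number them $\ell=1,\dots,rsT$. For each lookup, the helper sends a list at the start of the corresponding round. The curator $\mathcal C^+$ simulates $\mathcal C$, answering lookup $\ell$ from its own entries and lists $1,\dots,\ell$.

The *state* of $\mathcal C^+$ consists of its rows and coins. Its conditional law, given all that the helper has seen, depends only on the labelled trees and the transcript so far. Indeed, it is the law given the trees, conditioned on producing the curator's messages.

To form list $\ell$, the helper draws $K$ independent states from this law. For each, it computes the name that lookup $\ell$ would ask for; call these names *guesses*. It picks a uniform $K'\in\{0,\dots,K-1\}$, and lists the first $K'$ guesses together with their values in the pools.

The simulation is exact unless some true lookup asks for a pool name that has not been listed. Given the helper's view up to guess $K'$, the true lookup has the same law as guess $K'+1$. Averaging over $K'$, lookup $\ell$ fails with probability at most $\mathbb EV/K$. Here $V$ is the number of distinct pool names among all $G=rsTK$ guesses in the run.

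To bound $V$, fix the trees, the words, the state and all coins. The pool names remain uniform. For each of the at most $2^{T^3}$ values of the messages of $\mathcal H$, the guesses come from a deterministic procedure that learns about names only by looking up its guesses. Each new guess is a pool name with conditional probability at most $N/(2^{d_0}-G)\le1/(2G)$.

A union bound now gives $\Pr[V\ge v]\le2^{T^3-v}$, so $\mathbb EV\le T^3+1$. Take $K=\lceil r^2sT(T^3+1)/\xi\rceil$. ∎

Let $a$ be the strategy of $\mathcal H^+$, which depends on $Y$ but not on the chosen leaves. Let $c(\tau;\mathbf Q)$ be the strategy of $\mathcal C^+$ with rows drawn from $\mathbf Q$. We take $B$ large enough that the error in Lemma 3.2, for $a$ and $B$ objects, is at most $\xi$. By (2) and the two claims,
$$a\text{ and }c(\cdot\,;\mathbf P)\text{ succeed with probability at least }.65. \tag{3}$$
The only further consequence of privacy that we need is the following.

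**Claim 4.4.** *For every $t\in[r]$, with $p$ and $b$ uniform,*
$$\mathbb E\sum_\tau a(\tau)\big|c(\tau;\mathbf P)-c(\tau;\mathbf P^{t,p,b})\big|=O\Big(\frac1{\sqrt C\,r^2L}\Big).$$

*Proof.* By Claim 4.3, we may replace $\mathcal C^+$ by $\mathcal C$ at a cost of $O(\xi)$. Fix $Y$ and the chosen leaves.

View the transcript as a randomized function of the words in the $n$ rows, with random names. This function is $(\varepsilon,\delta+O(\xi))$-private. To see this, take two inputs that differ in one row, give the two versions of that row independent names, and put both versions in the oracle. This affects either run with probability at most $sT2^{-d_0}$, and privacy of $\mathcal C$ now applies.

Apply Lemma 2.1, taking as a row the activation bits of the $sm$ nodes indexed by $(p,b)$. All other randomness becomes part of the mechanism. The bits are independent, so the matrix in the lemma is diagonal, and (1) allows $w=7/L$. For a node of level $L$, take $\psi=0$ in the lemma and bound its term directly by $6n/L^2$. The average is therefore
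$$O\Big(\frac nL\Big(\frac1{\sqrt{sm}}+\delta+\xi+\frac1L\Big)+\xi\Big),$$
and substituting the parameters proves the claim. ∎

### 4.3 Eliminating the Rounds

Fix a part $p$, and condition on the trees, pools and chosen leaves of all other parts. We drop those parts from the notation. Thus $P$ is the profile in part $p$, and $P^{t,b}$ is its altered version.

Let $\tau_t$ denote a transcript through $z_t$, and define
$$\Delta_t=\mathbb E\sum_{\tau_t}a(\tau_t)\big(c(\tau_t;P)-c(\tau_t;P^{(t)})\big)_+,\qquad \kappa_t=\mathbb E\sum_{\tau_t}a(\tau_t)\big|c(\tau_t;P)-c(\tau_t;P^{t,b})\big|,$$
where $b$ is uniform. So $\Delta_t$ measures how much the first $t$ rounds notice the erasure of node $j_{\le t}$. Put $\Delta_0=0$.

**Claim 4.5.** *For every $t\in[r]$, we have $\Delta_t\le\Delta_{t-1}+(2L/\lambda)(\kappa_t+2\xi)$.*

*Proof.* Let $Z$ specify the first $t-1$ steps of the path to the chosen leaf, and all of $Y$ except the $B$ subtrees below the vertex reached. Given $Z$, these subtrees, with their pools, are i.i.d., and the path enters a uniform one.

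Let $\bar a=\mathbb E[a\mid Z]$. Let $g(\tau_{t-1})=c(\tau_{t-1};P^{(t-1)})$, with $g=1$ when $t=1$. Both $\bar a$ and $g$ are determined by $Z$. For any profile $Q$, define the truncation
$$\tilde c(\tau_t;Q)=c(\tau_t;Q)\cdot\min\Big\{1,\frac{g(\tau_{t-1})}{c(\tau_{t-1};Q)}\Big\}.$$
For fixed $(\tau_{t-1},h_t)$, view $c(\tau_t;Q)$ as a vector indexed by $z_t$. Its $\ell_1$ norm is $c(\tau_{t-1};Q)$. So $\tilde c$ is its radial retraction onto the $\ell_1$ ball of radius $g(\tau_{t-1})$. Radial retraction onto a ball is $2$-Lipschitz in any norm. Let
$$\Phi_a(Q,Q')=\sum_{\tau_t}a(\tau_t)\,\big|\tilde c(\tau_t;Q)-\tilde c(\tau_t;Q')\big|.$$
We make three observations.

*First,* $\tilde c\le c$, and the expected mass that truncation removes from $c(\cdot\,;P)$ is exactly $\Delta_{t-1}$. Hence
$$\Delta_t\le\Delta_{t-1}+\mathbb E\,\Phi_a(P,P^{(t)}). \tag{4}$$

*Second,* let $Q'$ be $P^{(t)}$ or $P^{t,b}$. Condition on $Z$, on $b$, and on the steps of the path after step $t$. Then $P$ and $Q'$ are functions of the subtree entered. Also,
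$$\tfrac12\sum_{z_t}\big|\tilde c(\tau_t;P)-\tilde c(\tau_t;Q')\big|\le g(\tau_{t-1}).$$
Lemma 3.2, applied to transcripts through $h_t$, gives
$$\big|\mathbb E\,\Phi_a(P,Q')-\mathbb E\,\Phi_{\bar a}(P,Q')\big|\le2\xi. \tag{5}$$

*Third,* given $Z$, the function $\Phi_{\bar a}$ is a fixed pseudometric on profiles, and $j_t$ is uniform and independent of $P$. Given also $j_t$, the level of $j_{\le t}$ is independent of the other parameters. It takes each value in $\{1,\dots,L\}$ with probability at least $\lambda/L$. Write $P[u]$ for $P$ with this level set to $u$. Then
$$\mathbb E\,\Phi_{\bar a}(P,P^{(t)})\le\sum_{u=1}^L\mathbb E\,\Phi_{\bar a}(P[u],P[u-1])\le\frac L\lambda\,\mathbb E\,\Phi_{\bar a}(P,P^{t,j_t})=\frac L\lambda\,\mathbb E\,\Phi_{\bar a}(P,P^{t,b}). \tag{6}$$

The Lipschitz bound gives $\mathbb E\,\Phi_a(P,P^{t,b})\le2\kappa_t$. The claim follows from (4) and (6), applying (5) at both ends of (6). ∎

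*Proof of Theorem 4.1.* Sum Claim 4.5 over $t$, and average over $p$ and the conditioning. Passing to a prefix cannot increase $\ell_1$ distance, so Claim 4.4 bounds the average of each $\kappa_t$. Hence the average of $\Delta_r$ is $O(1/\sqrt C)$, which is at most $.1$.

By (3), the protocol therefore succeeds with probability at least $.55$ even if the curator uses $P^{(r)}$ in the part being tested. But that curator does not depend on the last step of the path. Apply Lemma 3.2 to the $B$ leaves available at that step, with their pools. Their bits $\sigma(j)$ are uniform, so the success probability is at most $1/2+\xi$. This is a contradiction. ∎

## 5 Attacking Efficient Summaries

In this section the queries are given as circuits, which the sanitizer may inspect. A *summary algorithm* maps $D$ and these circuits to a string, in time polynomial in its input length. It is weakly accurate if some function of the string and the circuits gives weakly accurate answers.

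An *entropy oracle* takes a sampling circuit and $1^a$, and returns the entropy of the circuit's output to within $1/a$. It can be implemented with an oracle for the $\mathsf{SZK}$-complete problem Entropy Difference [GV99].

**Assumption 5.1.** For some entropy oracle, some polynomial-time function is one-way against polynomial-size circuits with access to that oracle.

See [BDV17] for black-box evidence that an $\mathsf{SZK}$ oracle does not invert one-way functions. The reduction in [HILL99] is black-box, so Assumption 5.1 gives pseudorandom generators of any polynomial stretch against the same circuits.

**Theorem 5.2.** *Under Assumption 5.1, for every $\varepsilon$ there is $C$ such that the following holds. Let $n=n(d)\to\infty$ be polynomially bounded, $k=Cn^2$ and $\delta=o(1/n^3)$. Then no $(\varepsilon,\delta)$-private summary algorithm is weakly accurate for $k$ queries of size $\mathrm{poly}(d)$.*

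A reduction cannot run the evaluator. It can, however, use the oracle to measure the distance between two distributions of summaries. We place the same pair of distributions in two indistinguishable instances. Accuracy makes the typical distance large in one, and privacy makes it small in the other.

Let $\rho$ be the square root of the Jensen–Shannon divergence
$$H\Big(\frac{\mu+\mu'}2\Big)-\frac{H(\mu)+H(\mu')}2,$$
with entropy in bits. It is a metric bounded by $1$ [ES03]. We use the standard inequalities $\frac34\mathrm{TV}\le\rho\le\sqrt{\mathrm{TV}}$ and $\rho\le\chi$, where $\mathrm{TV}$ is statistical distance.

*Proof.* Suppose that $\mathcal M$ is such an algorithm. Let $L=Cn$, and let $N$ be a sufficiently large polynomial in $d$. Let $G:\{0,1\}^{\lfloor d/2\rfloor}\to\{0,1\}^k$ be a generator as above. For $u\in\{0,\dots,L-1\}^k$, let $P_u=\prod_b\mathrm{Ber}(\theta(u_b))$. Let $u^{\downarrow b}$ be $u$ with coordinate $b$ lowered by one.

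A list $(u^0,\dots,u^k)$ defines a random table with $N$ slots. Slot $\iota$ has a uniform *type* $t\in\{0,\dots,k\}$, a word $W_\iota\sim P_{u^t}$, a uniform seed $s_\iota$, and the ciphertext $E_\iota=W_\iota\oplus G(s_\iota)$. Its record is $(\iota,s_\iota)$. The queries are
$$q(\iota,s)=E_\iota\oplus G(s),$$
with value zero if $\iota$ is not a slot. Their circuits depend only on the ciphertexts.

Given the table, let $\hat\mu_t$ be the law of the summary on $n$ independent uniform records of type $t$. We ignore the exponentially unlikely event that some type is absent.

Define $\bar\rho(u,u')$ to be $\mathbb E\,\rho(\hat\mu_0,\hat\mu_1)$ for a list that begins with $u,u'$, when the ciphertexts of all other types are replaced by uniform strings.

**Claim 5.3.** *For every list and all $t\ne t'$, we have $\mathbb E\,\rho(\hat\mu_t,\hat\mu_{t'})=\bar\rho(u^t,u^{t'})\pm d^{-\omega(1)}$.*

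*Proof.* A distinguisher, with the list hardwired, receives $N$ strings that are either all uniform or all outputs of $G$. It builds a table, choosing its own seeds for types $t$ and $t'$, and using the given strings as pads for the other slots.

It can then write sampling circuits for $\hat\mu_t$, $\hat\mu_{t'}$ and their mixture, up to exponentially small error. Using the oracle, it estimates $\rho$ to any desired inverse-polynomial precision, and accepts with that probability. Up to this precision, its two acceptance probabilities are the two sides of the claim. ∎

**Claim 5.4.** *For uniform $u\in\{1,\dots,L-1\}^k$ and $b\in[k]$, we have $\mathbb E\,\bar\rho(u,u^{\downarrow b})\ge(1/4-o(1))/L$.*

*Proof.* Fix $b$ and the other coordinates of $u$. Use a list in which type $t$ has these coordinates and $u_b=t$, for $t=0,\dots,L-1$.

Query $b$ has answer $0$ on a database of type $0$. On a database of type $L-1$, it has answer $1$ except with probability $3n/L^2=o(1)$. So weak accuracy gives $\mathbb E\,\mathrm{TV}(\hat\mu_0,\hat\mu_{L-1})\ge1/3-o(1)$. By the triangle inequality,
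$$\sum_{t=1}^{L-1}\mathbb E\,\rho(\hat\mu_t,\hat\mu_{t-1})\ge1/4-o(1).$$
Apply Claim 5.3 and average. ∎

**Claim 5.5.** *For every $u\in\{1,\dots,L-1\}^k$ and uniform $b$, we have $\mathbb E\,\bar\rho(u,u^{\downarrow b})\le(O(1/\sqrt C)+o(1))/L$.*

*Proof.* Use the list $u^0=u$ and $u^b=u^{\downarrow b}$. Condition on the words and seeds, which fixes the queries. The types remain independent, and slot $\iota$ has type $t$ with probability
$$\phi_t(\iota)=P_{u^t}(W_\iota)\Big/\sum_{t'}P_{u^{t'}}(W_\iota).$$
Let $\nu_t$ be the distribution on slots proportional to $\phi_t$. Let $\mu_t$ be the law of the summary on rows drawn from $\nu_t$.

Write $P_{u^b}=(1+\psi_b)P_u$. By (1), the $\psi_b$ are bounded by $3$. Under $P_u$ they are independent, with mean zero and variance at most $49/L^2$. For any function $f$, the mean of $\phi_t(\iota)f(W_\iota)$ over the choice of the word is $\mathbb E_{P_{u^t}}f/(k+1)$. So for large $N$, Hoeffding's inequality gives the following, except with probability $1/N$:

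- $\sum_\iota\phi_t(\iota)\ge N/(2k+2)$ for every $t$;
- all means and pairwise second moments of the $\psi_b$ under $\nu_0$ are within $1/(kL^2)$ of their values under $P_u$.

The density $\nu_b/\nu_0$ is proportional to $1+\psi_b$. Hence Lemma 2.1 applies with $w=O(1/L)$, and
$$\mathbb E_b\,\rho(\mu_0,\mu_b)=O\Big(\frac nL\Big(\frac1{\sqrt k}+\sqrt\delta+\frac1L\Big)\Big)\le\frac{O(1/\sqrt C)+o(1)}L .$$

It remains to compare $\mu_t$ with $\hat\mu_t$. Fix a row position and the slots in the other $n-1$ rows. Let $\eta_\iota$ be the law of the summary when the remaining row is slot $\iota$. By privacy, $\eta_\iota$ equals $f_\iota\eta_1$ plus a measure of mass at most $\delta$, where $0\le f_\iota\le e^\varepsilon$. Consider
$$X=\sum_z\eta_1(z)\Big|\sum_\iota\big(\mathbf 1[\iota\text{ has type }t]-\phi_t(\iota)\big)f_\iota(z)\Big|.$$
Over the types, $X$ has mean at most $e^\varepsilon\sqrt N$, and changing one type changes it by at most $e^\varepsilon$. By McDiarmid's inequality, except with probability $O(1/N)$, we have $X=O(\sqrt{nN\log N})$ for all $t$ and all $nN^{n-1}$ choices of the position and the other rows. The same bound holds for the deviation of the number of slots of type $t$ from $\sum_\iota\phi_t(\iota)$.

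Normalizing, and changing the distribution of one row at a time, we get
$$\|\hat\mu_t-\mu_t\|_1\le2n\delta+O\Big(nk\sqrt{(n\log N)/N}\Big)=o(1/L^2).$$
Thus $\mathbb E\,\rho(\hat\mu_t,\mu_t)=o(1/L)$. The triangle inequality and Claim 5.3 complete the proof of the claim. ∎

For large $C$, Claims 5.4 and 5.5 contradict each other. This proves Theorem 5.2, and hence Theorem 1.3. ∎

## 6 Construction of an Assisted Sanitizer

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\alpha,\varepsilon\in(0,1]$, $\beta,\delta\in(0,1/2]$ and $\Lambda=\ln(3rkn^2/\beta)$. If*
$$k\le d\left(\frac{c_0\,\alpha^4\varepsilon^2n^2}{d\,r^5\Lambda^3\ln(1/\delta)}\right)^{r},$$
*then there is an $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate $r$-round assisted sanitizer. Its curator runs in polynomial time and evaluates $q$ only on the rows of $D$.*

Theorem 1.1 is the case of constant $r$. As is customary, we let the curator sample from the Laplace and exponential mechanisms exactly.

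### 6.1 The Protocol

Set
$$\gamma=\frac\alpha{7r},\qquad M=\Big\lceil\frac\Lambda{\gamma^2}\Big\rceil,\qquad N=\Big\lfloor\frac{\varepsilon^2\gamma^2n^2}{72\,r\Lambda^2\ln(1/\delta)}\Big\rfloor,$$
$$\alpha_t=7\gamma(t-1),\qquad K_t=k\Big(\frac{4(dM+\Lambda)}N\Big)^{t-1}.$$
For small $c_0$, the hypothesis implies that $N\ge1$ and $k\le d\,(\gamma^2N/(12d\Lambda))^r$. Since $dM+\Lambda\le3d\Lambda/\gamma^2$, it follows that
$$K_r\le N/(2\Lambda). \tag{7}$$

Let $y=q(D)$, and let $V=\{q(S):S\in(\{0,1\}^d)^M\}$. The helper keeps a vector $v$ of answers, initially zero. Round $t$ is as follows.

1. The helper sends $v$.
2. The curator draws $N$ independent indices, choosing $j\in[k]$ with probability proportional to
$$\exp\Big(\Lambda\min\Big\{1,\frac{(|y_j-v_j|-\alpha_t)_+}\gamma\Big\}\Big).$$
It sends each index $j$ together with a value $y_j+\mathrm{Lap}(\gamma/\Lambda)$.
3. If $t=r$, the helper overwrites the sampled coordinates of $v$ with the reported values, and outputs $v$.
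4. Otherwise, let $V_t$ contain the vectors in $V$ that are within $2\gamma$ of every value reported in this round. Define
$$A(u,u')=\{j:\ |u_j-v_j|>\alpha_t+2\gamma\ \text{ and }\ |u_j-u'_j|>4\gamma\}.$$
The helper looks for $u\in V_t$ such that $|A(u,u')|\le K_{t+1}/2$ for every $u'\in V_t$. If it finds one, it sets $v_j=u_j$ wherever $|u_j-v_j|>\alpha_t+2\gamma$.

The set $A(u,u')$ holds the corrections that $u$ proposes and $u'$ disputes. Exhaustive search performs Step 4 in time $2^{O(dM)}$ times a polynomial.

### 6.2 Privacy and Accuracy

*Proof of Theorem 6.1.* Whatever vector the helper sends, the exponent in Step 2 has sensitivity $\Lambda/(\gamma n)$. So each index and its value are together $(\varepsilon_0,0)$-private for $\varepsilon_0=3\Lambda/(\gamma n)$ [MT07, DMNS06]. By advanced composition [DRV10], up to $\varepsilon^2/(8\varepsilon_0^2\ln(1/\delta))$ adaptive steps of this kind are $(\varepsilon,\delta)$-private. This number is at least $rN$.

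For accuracy, we prove the following invariant: *at the start of round $t$, at most $K_t$ coordinates satisfy $|y_j-v_j|>\alpha_t$.* It is trivial for $t=1$.

Call $j$ *far* if $|y_j-v_j|>\alpha_t+\gamma$. If there is a far coordinate, then $K_t\ge1$, and the weights in Step 2 sum to at most $K_te^\Lambda+k\le2K_te^\Lambda$. So each draw picks any given far coordinate with probability at least $1/(2K_t)$.

By Hoeffding's inequality, some subsample of $M$ rows gives a vector $y^*\in V$ with $\|y^*-y\|_\infty\le\gamma$. Fix it in advance. All noise values are at most $\gamma$ in magnitude, except with probability $rNe^{-\Lambda}\le n^2e^{-\Lambda}$. When they are, $y^*\in V_t$ in every round.

Let $t<r$. For each $u'\in V$, the set $A(y^*,u')$ is determined before the draws and contains only far coordinates. If it has more than $K_{t+1}/2$ elements, the draws miss it with probability at most
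$$\exp\big(-NK_{t+1}/(4K_t)\big)=e^{-dM-\Lambda}.$$
Since $|V|\le2^{dM}$, the draws hit all such sets, except with probability $e^{-\Lambda}$.

On the other hand, any two vectors in $V_t$ are within $4\gamma$ on every sampled coordinate. So for $u'\in V_t$ the draws miss $A(y^*,u')$, and therefore $|A(y^*,u')|\le K_{t+1}/2$. In particular, $y^*$ is a valid choice in Step 4. For the vector $u$ actually chosen, both $A(u,y^*)$ and $A(y^*,u)$ have at most $K_{t+1}/2$ elements.

Take any $j$ outside these two sets.

- If $v_j$ is overwritten, then $j\notin A(u,y^*)$ gives $|u_j-y^*_j|\le4\gamma$. The new error is at most $5\gamma$.
- Otherwise $|u_j-v_j|\le\alpha_t+2\gamma$. Since $j\notin A(y^*,u)$, either $|y^*_j-v_j|\le\alpha_t+2\gamma$ or $|y^*_j-u_j|\le4\gamma$. In both cases the error is at most $\alpha_t+7\gamma=\alpha_{t+1}$.

This proves the invariant for round $t+1$.

In round $r$, (7) shows that each far coordinate is missed with probability at most $e^{-\Lambda}$. If none is missed, every answer has error at most $\alpha_r+\gamma\le\alpha$. The total failure probability is at most $(n^2+r+k)e^{-\Lambda}\le\beta$. ∎
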